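# The Quantum Complexity of Repeatedly Nested Expectations at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Wang and Blanchet estimate a repeatedly nested expectation (RNE) of constant horizon $D$ to error $\varepsilon$ with $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$ quantum samples. We remove the restriction on the horizon and prove matching lower bounds. Suppose that the $d$-th nesting is a linear map of slope in $[-1,1]$ plus a $\lambda_d$-Lipschitz map, with $\lambda_d\le 1$. For bounded payoffs, the worst-case complexity is

$$\frac1\varepsilon\,\inf_{m\ge1}\ \varepsilon^{-\Theta(1)/m}\prod_{d<D}\bigl(1+\Theta(1)\lambda_d m\bigr),$$

up to a factor equal to the cost of one trajectory, with absolute constants. For time-discretized backward stochastic differential equations this gives $\varepsilon^{-1}\exp(O(\sqrt{\log(1/\varepsilon)}))$ trajectories, however fine the time grid. For optimal stopping, we show that cost $\varepsilon^{-1-o(1)}$ is attainable if and only if $D=o(\log(1/\varepsilon))$.

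## 1 Introduction

Many values in finance and sequential decision-making are defined by backward recursion along a process that one can simulate. Write $C_d=\mathbb E[V_{d+1}\mid\mathcal F_d]$ for the continuation value. Two standard recursions are

$$V_d=\max\{r_d,\,C_d\}\qquad\text{and}\qquad V_d=C_d+\tfrac1D\,\Phi(y_d,C_d).$$

The first is optimal stopping with rewards $r_d$. The second is the explicit scheme for a backward stochastic differential equation (BSDE) with Lipschitz driver $\Phi$. It arises in credit valuation adjustment and for semilinear parabolic equations. Both are *repeatedly nested expectations*.

Sun, Wang and Blanchet [SWB26] proved that RNEs admit an almost quadratic quantum speedup when the horizon $D$ is constant. In the examples above, however, $D$ usually grows as the target error shrinks. Their bound loses three logarithms per date, so it exceeds $\varepsilon^{-2}$ already at $D$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

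We determine the joint dependence on horizon and accuracy. The governing quantity is the amount of nonlinearity at each date. Our algorithm passes a whole multilevel expansion from one date to the next. Conditional expectations and linear maps act on this expansion without loss, so only the nonlinear part of a nesting is charged. Our lower bound shows that these charges are necessary and multiply across dates.

### 1.1 Related Works

Quantum mean estimation costs $\Theta(\varepsilon^{-1})$ [NW99, Mon15, KO23]. Blanchet, Hamoudi, Szegedy and Wang [BHSW25] combined it with multilevel Monte Carlo [Gil08] to handle one nesting. The closest work to ours is [SWB26], which treats the RNE problem of [SW23]. Raat et al. [RIW+26] extend that scheme to stochastic games, with overhead $(D\log(1/\varepsilon))^{O(D)}$ at fixed branching. In these works, the lower bound in the accuracy is the one for a single mean.

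Classically, multilevel Picard approximations solve semilinear heat equations at cost $\varepsilon^{-2-o(1)}$ [HJK+20]. They also apply the multilevel decomposition to the nonlinearity alone. Quantum Monte Carlo has been used inside deep BSDE solvers [MRCR23]. We know of no earlier almost quadratic quantum speedup for general Lipschitz drivers $\Phi$.

Our algorithm uses block encodings and signal processing [LC19, GSLW19, MW24], and the idea of adding expectations inside a phase [GAW19, CHJ22]. The lower bound applies the hybrid argument [BBBV97] to a purified random oracle, as in [Zha19]. Its layer-by-layer structure is analogous to adversary composition [HLS07]. Both halves are guided by the work of Aleksandrov and Peller [AP11] on Lipschitz functions of operators.

### 1.2 Setup

Let $y=(y_0,\dots,y_D)\sim\pi$ be a process on finite alphabets, whose sizes enter no bound. Given known real functions $g_0,\dots,g_D$, put

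$$\gamma_D(y_{<D})=\mathbb E[g_D(y)\mid y_{<D}],\qquad \gamma_d(y_{<d})=\mathbb E\bigl[g_d(y_{\le d},\gamma_{d+1}(y_{\le d}))\mid y_{<d}\bigr].$$

We estimate $\gamma_0$. Estimating $\gamma_d(y_{<d})$ is the same problem with horizon $D-d$. We call $g_0,\dots,g_{D-1}$ the *links*. The *payoffs* are $f_d=g_d(\cdot,0)$ for $d<D$, and $f_D=g_D$.

**Definition 1.1.** An RNE has parameters $(\bar\kappa_d,\lambda_d,s_d)$ if the following hold.

1. For $d<D$, $g_d(y_{\le d},z)=f_d(y_{\le d})+\kappa_d(y_{\le d})z+h_d(y_{\le d},z)$, where $|\kappa_d|\le\bar\kappa_d$ and $h_d$ is $\lambda_d$-Lipschitz in $z$.
2. The payoffs are either *bounded*, meaning $|f_d|\le s_d$, or *square-integrable*, meaning $\mathbb E[f_d^2\mid y_{<d}]\le s_d^2$ almost surely.

The $L_d$-Lipschitz links of [SWB26] correspond to $\bar\kappa_d=0$ and $\lambda_d=L_d$. Square-integrability makes explicit the moment bounds required by their mean-estimation subroutine.

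**Theorem 1.2** (Theorem 1.6 in [SWB26]). *For constant horizon and parameters, $\gamma_0$ can be estimated with root-mean-squared error (RMSE) $\varepsilon$ using $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$ quantum queries.*

### 1.3 Main Results and Organization

Throughout, $c$ and $C$ are positive *absolute* constants, and $n=\log_2(1/\varepsilon)$. Our algorithm has one tuning parameter.

**Theorem 1.3.** *Under Definition 1.1, let $m\ge1$ and*

$$N_m=\sum_{d=0}^D s_d\prod_{j<d}(\bar\kappa_j+Cm\lambda_j).$$

*For bounded payoffs, a quantum algorithm estimates $\gamma_0$ with RMSE $\varepsilon$ using at most*

$$C(D+1)\,(N_m/\varepsilon)^{1+1/m}$$

*queries. For square-integrable payoffs, $Cm$ times as many suffice.*

For $\lambda\in[0,1]^D$, let $Q(\lambda,\varepsilon)$ be the worst-case query complexity of reaching RMSE $\varepsilon$ when $\bar\kappa_d=1$ and the payoffs are bounded with $\sum_d s_d\le1$. Define

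$$H_c(\lambda,\varepsilon)=\inf_{m\ge1}\ \varepsilon^{-c/m}\prod_{d<D}(1+c\lambda_dm).$$

Our main theorem says that this function gives the complexity, up to the value of $c$.

**Theorem 1.4.** *For every $D$, every $\lambda\in[0,1]^D$ and every $\varepsilon\le2^{-10}$,*

$$c\,\varepsilon^{-1}H_c(\lambda,\varepsilon)\ \le\ Q(\lambda,\varepsilon)\ \le\ C(D+1)\,\varepsilon^{-1}H_C(\lambda,\varepsilon).$$

The two theorems and their proofs give the following regimes.

**Corollary 1.5.** *Let $D\ge1$ and $\varepsilon\le 2^{-10}$. For bounded payoffs, the worst-case query complexity $Q$ satisfies the following bounds.*

*(a) Lipschitz links. If the links are $1$-Lipschitz, $s_d\le1$ and $D\le n$, then*

$$c\,\varepsilon^{-1}(cn/D)^D\le Q\le\varepsilon^{-1}(Cn/D)^D.$$

*(b) Fine time grids. If $\bar\kappa_d=1$, $\sum_d s_d\le 1$ and $\lambda_d=\Lambda/D$, with $0<\Lambda\le n$ and $D\ge\sqrt{\Lambda n}$, then*

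$$c\,\varepsilon^{-1}2^{c\sqrt{\Lambda n}}\le Q\le CD\,\varepsilon^{-1}2^{C\sqrt{\Lambda n}}.$$

*(c) Discounting. If the links are $L$-Lipschitz with $0<L\le c$, $s_d\le1$ and $D\ge n$, then*

$$c\,\varepsilon^{-1-cL}\le Q\le Cn\,\varepsilon^{-1-CL}.$$

*(d) Optimal stopping. For rewards in $[0,1]$, we have $Q\ge c\,\varepsilon^{-1}2^{\min\{D,\,cn\}}$. For a horizon $D=D(\varepsilon)$, we have $Q=\varepsilon^{-1-o(1)}$ if and only if $D=o(n)$.*

We add four comments.

- In the setting of Theorem 1.2, taking $m=n$ lowers the power of the logarithm from $3D+1$ to $D+1$, and to $D$ for bounded payoffs.
- Part (b) covers the BSDE recursion. The overhead depends on the Lipschitz constant $\Lambda$ of the driver, and the number of dates enters only linearly.
- The factor $D+1$ in Theorem 1.4 is the length of a trajectory. If only calls to the last simulation step are charged, as in [RIW+26], the theorem holds without it (see Appendix A.1).
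- We do not bound gate counts or identify the best constant in $H_c$. When $\sum_d\lambda_d\gtrsim n$, the hard instances for Theorem 1.4 have slopes above one. We do not claim that our algorithm is optimal for the subclass of $1$-Lipschitz links when $D\gg n$.

Section 2 proves the upper bounds and Section 3 the lower bound. The appendices prove the auxiliary lemmas and Corollary 1.5.

### 1.4 Quantum Oracle Model and Complexity

We use the code-access model of [KO23, SWB26]. The simulator is a unitary $U$ such that, for a history $w$ of any length,

$$U|w\rangle|0\rangle=|w\rangle\sum_y\sqrt{\pi(y\mid w)}\,|y\rangle|\mathrm{garbage}_{w,y}\rangle .$$

One query applies $I$, $U$ or $U^\dagger$, selected by a control register. As in Definition 1.1 of [SWB26], evaluating the $g_d$ is free, and so are all other gates. Query bounds hold for every run. Lower bounds treat $U$ as a black box.

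### 1.5 Notations

We write $y_{\le d}=(y_0,\dots,y_d)$ and $y_{<d}=y_{\le d-1}$. The constants $c,C$ may change from line to line. The *frequencies* of $\sum_k\hat p_ke^{ik\omega x}$ are the numbers $|k|\omega$.

The *Jackson approximant* of degree $q\ge1$ of a function of period $P$ is its convolution with the Jackson kernel. This kernel is an even, nonnegative trigonometric polynomial of degree at most $q$, with mass one and second moment at most $C(P/q)^2$. The uniform error is therefore at most $CP/q$ for a $1$-Lipschitz function, and at most $C(P/q)^2\sup|f''|$ for a $C^2$ function $f$.

## 2 Quantum Algorithms

### 2.1 Multilevel Expansions in Amplitudes

Fix the $g_d$. A *function at date* $d\in\{0,\dots,D+1\}$ is a function of $(U,w)$. Here $U$ is any simulator satisfying our assumptions, and $w=y_{<d}$ is a history of positive probability. The function is *known* if it depends on $w$ alone. We sometimes enlarge $w$ by a classical parameter with finite range.

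Let $\mathcal A_d(T)$ be the uniform closure of the set of amplitudes

$$(U,w)\mapsto\langle0|V_w|0\rangle ,$$

where $V_w$ is a circuit with at most $2(D-d+1)T$ queries, whose other gates may depend on $w$. We omit $d$ when it is fixed.

**Lemma 2.1.** *The following rules hold.*

1. *$\mathcal A(T)$ is convex, is closed under conjugation, and contains every known function bounded by one. Moreover, $\mathcal A(T)\mathcal A(T')\subseteq\mathcal A(T+T')$.*
2. *Let $B_k\in\mathcal A(T)$ and $B'_{k'}\in\mathcal A(T')$ be finite families. For known unit vectors $u,v$ and a known matrix $M$ of operator norm at most one, $\sum_{k,k'}\bar u_kB_kM_{kk'}B'_{k'}v_{k'}\in\mathcal A(T+T')$.*
3. *If $B\in\mathcal A(T)$ is real and $P$ is a known complex polynomial of degree at most $q$ with $|P|\le1$ on $[-1,1]$, then $P(B)\in\mathcal A(2qT)$.*
4. *If $B\in\mathcal A_{d+1}(T)$ and $T\ge1$, then $\mathbb E[B\mid y_{<d}]\in\mathcal A_d(T)$.*

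These are standard circuit constructions, checked in Appendix A.1.

An *expansion* of $F$ is a countable sum $F=\sum_jc_jB_j$ with $B_j\in\mathcal A(T_j)$, $c_j\ge0$ and $\sum_j c_j<\infty$. The numbers $c_j,T_j$ may not depend on $(U,w)$. Fix $m\ge1$ and put $\theta=m/(m+1)\in[\frac12,1)$. Taking infima over expansions, define

$$\|F\|_\theta=\inf\sum_jc_j\max\{1,T_j\}^\theta,\qquad [F]_T=\inf\sum_jc_j\Bigl(1+\frac{T_j}T\Bigr).$$

Both are countably subadditive and dominate $\sup|F|$. By rules 1 and 4, for $T\ge1$,

$$\bigl\|\mathbb E[F\mid y_{<d}]\bigr\|_\theta\le\|F\|_\theta,\qquad [FG]_T\le[F]_T[G]_T,\qquad \|F\|_\theta\le T^\theta[F]_T. \tag{2.1}$$

Suppose $F$ is real. We can take real parts, round each $\max\{1,T_j\}$ up to a power of two, and merge terms of equal cost. This at most doubles the weighted sum defining $\|F\|_\theta$. The result is a *dyadic expansion*

$$F=\sum_{\ell\ge0}a_\ell B_\ell,\qquad B_\ell\in\mathcal A(2^\ell)\text{ real},\qquad N:=\sum_\ell a_\ell2^{\theta\ell}.$$

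We ignore the trivial case $N=0$. Define the partial sums and their *resolutions* by

$$F_\ell=\sum_{k\le\ell}a_kB_k,\qquad e_\ell=\sum_{k\ge0}a_k\min\{1,2^{k-\ell}\}.$$

Then $a_\ell\le e_\ell$, $e_\ell/2\le e_{\ell+1}\le e_\ell$, and $|F|,|F_\ell|\le e_0$. Also

$$|F-F_\ell|\le e_\ell\le N2^{-\theta\ell},\qquad \sum_\ell e_\ell2^{\theta\ell}\le CmN. \tag{2.2}$$

The bound on $e_\ell$ uses $\min\{1,x\}\le x^\theta$. In the last sum, the coefficient of $a_k2^{\theta k}$ is at most $\sum_{j\ge0}2^{-\theta j}+\sum_{j\ge1}2^{-(1-\theta)j}\le Cm$.

### 2.2 Passing through a Nonlinear Link

The next lemma resolves a partial sum to scale $e_\ell$ at cost $O(2^\ell)$, however many levels contribute to it.

**Lemma 2.2.** *Take a dyadic expansion and $\ell'\le\ell$.*

1. *If $t$ is known and $|t|\le2\pi/e_\ell$, then $[e^{itF_{\ell'}}]_{2^\ell}\le C$.*
2. *Let $p(x)=\sum_{|k|\le q}\hat p_ke^{ik\omega x}$ have known coefficients, where $q\ge1$ and $0<q\omega\le\pi/e_\ell$. Then $[p(F_{\ell'})]_{2^\ell}\le C\sup_{w,x}|p(x)|$.*

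*Proof.* For part 1, fix $k\le\ell'$ and set

$$\rho=2^{k-\ell},\qquad \tau=2\pi a_k/e_\ell,\qquad q_k=\lceil6\tau+\rho^{-1/2}\rceil .$$

For $j>q_k$ we have $\tau^j/j!\le(e\tau/j)^j\le2^{-j}$. Hence the Taylor polynomial of $x\mapsto e^{ita_kx}$ of degree $q_k$ is bounded by $1+2^{-q_k}$ on $[-1,1]$. Apply rule 3 to this polynomial and rule 1 to each later Taylor term. Since $2^{-q_k}\le\sqrt\rho$,

$$[e^{ita_kB_k}]_{2^\ell}\le(1+2^{-q_k})(1+2q_k\rho)+\sum_{j>q_k}2^{-j}(1+j\rho)\le1+C(\tau\rho+\sqrt\rho).$$

Over $k\le\ell'$, the terms $\tau\rho$ sum to at most $2\pi$, and the terms $\sqrt\rho$ sum to at most $4$. Submultiplicativity in (2.1) proves part 1.

For part 2, use the identity

$$p(x)=\frac1q\sum_{k=1-q}^{2q}\ \sum_{k'=1}^{q}e^{ik\omega x}\,\hat p_{k-k'}\,e^{-ik'\omega x},$$

where $\hat p_j=0$ for $|j|>q$. The Toeplitz matrix $(\hat p_{k-k'})$ is a compression of multiplication by $p$, so its norm is at most $\sup|p|$. With uniform unit vectors of lengths $3q$ and $q$, the right side is $\sqrt3\sup|p|$ times an expression of the form in rule 2.

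Regard $k$ as part of $w$. Part 1 then expands $e^{\pm ik\omega F_{\ell'}}$ with weights and costs independent of $k$. Apply rule 2 to each pair of terms from the two expansions. Weights multiply and costs add, which gives the claim. ∎

**Lemma 2.3.** *Let $F$ be real. Let $h(w,\cdot)$ be known and $1$-Lipschitz, with $h(w,0)=0$. Then $\|h(F)\|_\theta\le Cm\|F\|_\theta$.*

*Proof.* Take a dyadic expansion of $F$. Restrict $h$ to $[-e_0,e_0]$ and extend it by reflection to a $1$-Lipschitz function of period $4e_0$. Let $p_\ell$ be its Jackson approximant of degree $\lceil e_0/e_\ell\rceil$. The frequencies of $p_\ell$ are at most $\pi/e_\ell$, and

$$|p_\ell-h|\le Ce_\ell,\qquad |p_0|\le e_0,\qquad |p_\ell^{(j)}|\le(\pi/e_\ell)^{j-1}\quad(j\ge1).$$

The last bound follows from $|p_\ell'|\le1$ and Bernstein's inequality.

Since $e_\ell\to0$, we have $h(F)=\sum_\ell\Delta_\ell$ uniformly. Here $\Delta_0=p_0(F_0)$ and, for $\ell\ge1$,

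$$\Delta_\ell=p_\ell(F_\ell)-p_{\ell-1}(F_{\ell-1})=(p_\ell-p_{\ell-1})(F_{\ell-1})+\sum_{j\ge1}\frac{a_\ell^j}{j!}\,B_\ell^j\,p_\ell^{(j)}(F_{\ell-1}).$$

Lemma 2.2 gives $[\Delta_0]_1\le Ce_0$. Together with $[B_\ell^j]_{2^\ell}\le1+j$ and $a_\ell\le e_\ell$, it also gives

$$[\Delta_\ell]_{2^\ell}\le Ce_{\ell-1}+C\sum_{j\ge1}\frac{(1+j)\,a_\ell^j}{j!}\Bigl(\frac\pi{e_\ell}\Bigr)^{j-1}\le Ce_\ell .$$

By (2.1) and (2.2), $\|h(F)\|_\theta\le C\sum_\ell e_\ell2^{\theta\ell}\le CmN$. Take the infimum over dyadic expansions. ∎

Unbounded payoffs need one more estimate, proved in Appendix A.2.

**Lemma 2.4.** *If $f(y_{\le d})$ is known and $\mathbb E[f^2\mid y_{<d}]\le s^2$, then $\|\mathbb E[f\mid y_{<d}]\|_\theta\le Cms$.*

**Proposition 2.5.** *We have $\|\gamma_0\|_\theta\le N_m$ for bounded payoffs, and $\|\gamma_0\|_\theta\le CmN_m$ for square-integrable payoffs.*

*Proof.* For bounded payoffs, $\|\gamma_D\|_\theta\le s_D$. Since $h_d(\cdot,0)=0$, rule 1, (2.1) and Lemma 2.3 give

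$$\|\gamma_d\|_\theta\le s_d+(\bar\kappa_d+Cm\lambda_d)\,\|\gamma_{d+1}\|_\theta .$$

Backward induction proves the first claim. For the second, Lemma 2.4 replaces each $s_d$ by $Cms_d$. ∎

### 2.3 The Estimator

It remains to turn an expansion into an estimate. We use iterative phase estimation, with more repetitions at the coarser stages, as in [HBB+09].

> **Algorithm 1: Quantum estimator for an RNE**
>
> **Input:** $m\ge1$ and $\varepsilon>0$. **Output:** an estimate of $\gamma_0$.
>
> 1. Without making queries, build a dyadic expansion of $F=\gamma_0$ by Proposition 2.5. If $N\le\varepsilon$, return $0$.
> 2. Set $J=\lceil\log_2(4N/\varepsilon)\rceil$ and $Z_0=0$.
> 3. For $j=0,\dots,J-1$:
>    - Put $\rho_j=N2^{-j}$ and $\ell=\lceil(j+4)/\theta\rceil$.
>    - Compute $E_j$ that is within $1/4$ of $e^{iF_\ell/\rho_j}$, except with probability $8^{j-J}$.
>    - Let $S_j$ be $\operatorname{Im}(e^{-iZ_j/\rho_j}E_j)$ clipped to $[-1,1]$. Set $Z_{j+1}=Z_j+\rho_jS_j$.
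> 4. Return $Z_J$.

**Proposition 2.6.** *Algorithm 1 has RMSE at most $\varepsilon$ and uses at most $C(D+1)(N/\varepsilon)^{1/\theta}$ queries.*

*Proof.* Since $|F|\le N$, we may assume $N>\varepsilon$. At stage $j$, (2.2) gives $e_\ell\le\rho_j/16$.

*Cost.* By Lemma 2.2, $e^{iF_\ell/\rho_j}$ has an expansion with $\sum_k c_k(1+T_k2^{-\ell})\le C_1$, for an absolute constant $C_1$. Terms with $T_k>16C_12^\ell$ have total weight at most $1/16$. The others sum to $C_1B$ for some $B\in\mathcal A_0(16C_12^\ell)$.

Choose a circuit whose amplitude is uniformly within $1/(16C_1)$ of $B$. By Hoeffding's inequality, $C(J-j)$ Hadamard tests estimate this amplitude within $1/(8C_1)$ with the required probability. Multiplying by $C_1$ gives $E_j$. The total number of queries is at most

$$C(D+1)\sum_{j<J}(J-j)2^{j/\theta}\le C(D+1)(N/\varepsilon)^{1/\theta}.$$

*Error.* Suppose that $u=(F-Z_j)/\rho_j$ satisfies $|u|\le1$, as it does for $j=0$. If stage $j$ succeeds, then

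$$|u-S_j|\le|u-\sin u|+\tfrac1{16}+\tfrac14\le\tfrac16+\tfrac1{16}+\tfrac14<\tfrac12 ,$$

so $|F-Z_{j+1}|\le\rho_{j+1}$. If the first failure occurs at stage $j$, clipping bounds the final error by $3\rho_j$. Therefore

$$\mathbb E(Z_J-F)^2\le\rho_J^2+\sum_{j<J}8^{j-J}\cdot9\rho_j^2\le10\rho_J^2\le\varepsilon^2. \qquad∎$$

Since $1/\theta=1+1/m$ and $m^{1/m}\le2$, Propositions 2.5 and 2.6 prove Theorem 1.3.

In the setting of Theorem 1.4, $N_m\le\prod_d(1+Cm\lambda_d)$. For $\lambda\le1$, Bernoulli's inequality gives

$$(1+Cm\lambda)^{1+1/m}\le(1+Cm\lambda)(1+C\lambda)\le1+(2C+C^2)m\lambda .$$

Optimizing over $m$ proves the upper bound in Theorem 1.4.

The coefficient of $\bar\kappa_d$ in Proposition 2.5 is exactly one, and long horizons depend on this. Estimating $\gamma_d$ at every date would lose at least a constant factor each time. In our recursion, every such loss is multiplied by $\lambda_d$.

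## 3 Lower Bounds

### 3.1 Hard Pairs

A *tree* of height zero is one hidden bit, and its value is that bit. To *add a layer* with link $g$, take $R$ disjoint copies of a tree, with values $V_1,\dots,V_R$. The new tree has value $g(R^{-1}\sum_jV_j)$.

The mean of $R$ copies of a tree of height $D$ is an RNE of horizon $D$. Each $y_d$ selects a uniform child, $y_D$ also reveals the hidden bit, and $g_D$ equals that bit. One simulator query can be implemented with one query to the hidden bits.

The links may be normalized to vanish at zero. Put $z_D=0$ and $z_d=g_d(z_{d+1})$, and replace $g_d(z)$ by $g_d(z+z_{d+1})-z_d$. This changes $\gamma_0$ by a known constant and preserves slopes. It gives $s_D=1$ and $s_d=0$ for $d<D$.

**Definition 3.1.** A *$(\delta,t)$-pair* for a tree with value $V$ consists of a unit vector $\psi$ in a finite-dimensional Hilbert space and two families of projections $(X^0_i)$ and $(X^1_i)$, indexed by the leaves. We require that:

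1. The projections within each family commute.
2. $\|X_i^1-X_i^0\|\le t$ for every $i$.
3. $\mathbb E_{\mu_1}V-\mathbb E_{\mu_0}V=\delta>0$, where $\mu_b$ is the law of the bit string obtained by measuring $(X_i^b)$ in $\psi$.

A single bit has a $(1,1)$-pair, given by the scalars $X^0=0$ and $X^1=1$.

**Lemma 3.2.** *Suppose a tree has a $(\delta,t)$-pair, and let $v=\mathbb E_{\mu_0}V$. Let $A_0,A_1$ be Hermitian matrices with spectra in $[\frac14,\frac34]$. Let $\phi$ be a unit vector and $G:\mathbb R\to\mathbb R$ a continuous function such that*

$$\Gamma:=\langle\phi,(G(A_1)-G(A_0))\phi\rangle>0 .$$

*Add a layer with link $z\mapsto v+\delta\,G((z-v)/\delta)$. For large $R$, the new tree has a $(\delta',t')$-pair with $\delta'\ge\delta\Gamma/2$ and $t'=2t\|A_1-A_0\|$.*

*Proof.* Consider the projections

$$P^b=\begin{pmatrix}A_b&\sqrt{A_b-A_b^2}\\ \sqrt{A_b-A_b^2}&I-A_b\end{pmatrix}.$$

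We have $\sqrt{A_b-A_b^2}=\frac12\sqrt{I-(2A_b-I)^2}$ and $\|2A_b-I\|\le\frac12$. Comparing the power series term by term shows that the off-diagonal blocks differ by at most $\|A_1-A_0\|/\sqrt3$. Hence $\|P^1-P^0\|\le2\|A_1-A_0\|$.

Take the vector $\phi\otimes(|0\rangle\otimes\psi)^{\otimes R}$, where $|0\rangle$ is the first basis vector of a qubit. Let $P_j^b$ act on the register of $\phi$ and the $j$-th qubit. Let $X^b_{j,i}$ act on the $j$-th copy of $\psi$. Define

$$Y^b_{j,i}=(I-P_j^b)X^0_{j,i}+P_j^bX^1_{j,i}.$$

These are projections. For fixed $b$, the operators $A_b$, $P_j^b$ and $Y^b_{j,i}$ all commute. Moreover,

$$Y^1_{j,i}-Y^0_{j,i}=(P_j^1-P_j^0)(X^1_{j,i}-X^0_{j,i})$$

has norm at most $t'$.

To find the law of $(Y^b_{j,i})$, first measure $A_b$, with outcome $a$, and then measure the $P_j^b$. Given $a$, the $R$ copies are independent with law $(1-a)\mu_0+a\mu_1$. Their mean value is bounded and tends to $v+a\delta$ in probability. The expected new value therefore tends to $v+\delta\langle\phi,G(A_b)\phi\rangle$, and $\delta'\to\delta\Gamma$. ∎

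**Lemma 3.3.** *Suppose a tree has a $(\delta,t)$-pair with $\delta\ge32\varepsilon$. For large $R$, estimating the mean of $R$ copies with RMSE $\varepsilon$ requires at least $\delta/(128\,t\varepsilon)$ queries.*

*Proof.* Use the preceding construction with the scalars $A_0=\frac12$ and $A_1=\frac12+8\varepsilon/\delta$. The two families are then at distance at most $t'=16t\varepsilon/\delta$. Under law $b$, the mean is within $\varepsilon$ of $v+\delta/2+8b\varepsilon$ with probability at least $0.99$. The estimator errs by less than $3\varepsilon$ with probability at least $8/9$. Thresholding it at $v+\delta/2+4\varepsilon$ gives a test whose acceptance probabilities under the two laws differ by at least $1/2$.

Running this test on a random input from law $b$ is equivalent to holding the vector of the construction in an extra register and using the query

$$O^b=\sum_i|i\rangle\langle i|\otimes\bigl(I\otimes(I-Y_i^b)+\mathrm{NOT}\otimes Y_i^b\bigr),$$

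where $i$ now ranges over all leaves. We have $\|O^1-O^0\|\le2t'$. After $q$ queries the states differ by at most $2qt'$, and the acceptance probabilities by at most $4qt'$. Thus $q\ge1/(8t')$. ∎

### 3.2 An Amplifying Layer

We want a layer that increases $\delta/t$. Lemma 3.2 asks for a Lipschitz function that separates two nearby matrices by much more than their distance. Aleksandrov and Peller [AP11] show that the gain is at most logarithmic in the inverse distance, and attain the square root of the logarithm. We need the full logarithm with explicit parameters, so we give a direct construction.

**Proposition 3.4.** *For each even $m\ge2$ there is a $1$-Lipschitz function $h$ with the following property. Let $\kappa,\beta\in[0,1]$ satisfy $\beta m\ge1$, and put $G(u)=\kappa u+\beta h(u)$. Then the layer of Lemma 3.2 turns any $(\delta,t)$-pair into a $(\delta',t')$-pair with*

$$\delta'\ge2^{-10m}\delta,\qquad \frac{\delta'}{t'}\ge\frac{\beta m}{64}\cdot\frac\delta t .$$

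*Proof.* For $x\in\{0,1\}^m$, set

$$a_x=\frac14+\sum_{j=1}^m x_j4^{-j},\qquad h(a_x)=\frac12\sum_{j=1}^m(-1)^jx_j4^{-j}.$$

If $x$ and $y$ first differ at position $j$, summing the geometric tails gives

$$|a_x-a_y|\ge\tfrac23\,4^{-j},\qquad \frac14\le(-1)^j\,\frac{h(a_x)-h(a_y)}{a_x-a_y}\le1. \tag{3.1}$$

In particular, $h$ extends to a $1$-Lipschitz function on $\mathbb R$. Let $A_0=\operatorname{diag}(a_x)$ and $\phi=|+\rangle^{\otimes m}$. Note that $\|G(A_0)\|\le1$.

Define

$$S_j=I^{\otimes(j-1)}\otimes\mathrm{NOT}\otimes(|+\rangle\langle+|)^{\otimes(m-j)},\qquad S=\sum_{j=1}^m(-1)^jS_j .$$

Each $S_j$ is symmetric and stochastic, and is supported on pairs that first differ at $j$. Consider a vector of the $\pm$ product basis whose last minus sign is at position $k$, with $k=0$ if there is none. Its eigenvalue under $S_j$ is $0$ for $j<k$, $-1$ for $j=k$, and $1$ for $j>k$. Hence $\|S\|\le2$. Since $m$ is even, $S\phi=0$.

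Let $\Omega_{xy}=S_{xy}/(a_y-a_x)$ for $x\ne y$, and $\Omega_{xx}=0$. This matrix is real and antisymmetric, and its commutator with $A_0$ is $[\Omega,A_0]=S$. By (3.1), its absolute row sums are at most $2\cdot4^m$, so $\|\Omega\|\le2\cdot4^m$. The second part of (3.1) and $S\phi=0$ give

$$\langle\phi,[\Omega,G(A_0)]\phi\rangle=\beta\,2^{-m}\sum_{x\ne y}S_{xy}\,\frac{h(a_x)-h(a_y)}{a_x-a_y}\ge\frac{\beta m}4 .$$

Put $\tau=16^{-m-2}$ and $A_1=e^{\tau\Omega}A_0e^{-\tau\Omega}$. Then $A_1$ has the same spectrum as $A_0$, and $\|A_1-A_0\|\le\tau\|S\|\le2\tau$. Taylor's theorem applied to $G(A_1)=e^{\tau\Omega}G(A_0)e^{-\tau\Omega}$ yields

$$\Gamma\ge\frac{\tau\beta m}4-2\tau^2\|\Omega\|^2\ge\frac{\tau\beta m}4-\frac\tau{32}\ge\frac{\tau\beta m}8 .$$

Lemma 3.2 gives $t'\le4\tau t$ and $\delta'\ge\delta\tau\beta m/16\ge16^{-m-3}\delta$. Both claims follow. ∎

### 3.3 Scheduling the Layers

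A date with small $\lambda_d$ cannot amplify by itself, so we spread one amplifying link over several dates.

*Proof of the lower bound in Theorem 1.4.* Set $K=2^{11}$ and $c=2^{-17}$. If $\lambda=0$, then $H_c=1$ and Lemma 3.3 with identity links suffices. Assume $\lambda\ne0$.

*Blocks.* Let $m\in\{K,2K,4K,\dots\}$. Scan the dates in order, and close a block as soon as its $\lambda_d$ sum to at least $K/m$. Let $b(m)$ be the number of closed blocks. Each has sum $\Lambda\in[K/m,2]$. The leftover dates have sum below $K/m$.

On a block with sum $\Lambda$, we realize the layer of Proposition 3.4 with $\kappa=1$ and $\beta=\Lambda/4$. For $0\le u\le\frac12$, the map $G_u=\mathrm{id}+uh$ is a bijection with $2$-Lipschitz inverse. Factor $G_\beta$ into one map per date, of the form

$$G_{u+\lambda_d/4}\circ G_u^{-1}=\mathrm{id}+\frac{\lambda_d}4\,h\circ G_u^{-1}.$$

Each factor is the identity plus a $\lambda_d$-Lipschitz map. This remains true after the affine conjugation in Lemma 3.2. Use $R=1$ at all dates of the block except the innermost. At leftover dates, use identity links and $R=1$.

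*Gain.* A block multiplies $\delta/t$ by at least $\Lambda m/256$. Its dates other than the closing one have sum below $K/m$, and $\Lambda m\ge K$. Hence

$$\prod_{d\in\text{block}}(1+c\lambda_dm)\le e^{cK}(1+c\Lambda m)\le\frac{\Lambda m}{512}.$$

The corresponding product over the leftover dates is at most $2$.

Call $m$ *feasible* if $20\,m\,b(m)\le n$. In that case the final gap is at least $2^{-n/2}\ge32\varepsilon$, and Lemma 3.3 gives

$$128\,\varepsilon\,Q(\lambda,\varepsilon)\ge2^{b(m)-1}\prod_{d<D}(1+c\lambda_dm). \tag{3.2}$$

*Case 1: $K$ is feasible.* All large $m$ are infeasible, so some feasible $m$ has $2m$ infeasible. At most two blocks for the parameter $2m$ can end inside a run of dates with sum below $K/m$. Each block for $m$ is such a run followed by one date, and the leftover dates form one more such run. Therefore

$$\frac n{40m}<b(2m)\le3b(m)+2 .$$

Thus $2^{b(m)}\ge\frac12\varepsilon^{-1/(120m)}$, and (3.2) gives $Q\ge H_c/(512\varepsilon)$.

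*Case 2: $K$ is infeasible.* Then $\Sigma:=\sum_d\lambda_d\ge b(K)>n/(20K)$. The links $z\mapsto(1+\lambda_d)z$ with $R=1$ have a pair with $t=1$ and $\delta=\prod_d(1+\lambda_d)\ge2^\Sigma$. Taking $m=1$ in the definition of $H_c$, we find

$$H_c\le2^{cn}e^{c\Sigma}\le2^\Sigma .$$

Lemma 3.3 completes the proof. ∎

## A Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 2.1

Finitely many circuits with at most $q$ queries each can be run under the control of an index register with $q$ queries in total. One pads them to equal length, controls the gates, and shares the queries. All operations below respect uniform limits, so it suffices to treat actual circuits.

*Rule 1.* For a convex combination, prepare the square roots of the weights in an index register, run the indexed circuit, and undo the preparation. Inverting a circuit conjugates its amplitude. A known function bounded by one is the amplitude of a one-qubit gate. Running circuits on separate registers multiplies their amplitudes.

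*Rule 2.* Prepare $v$ and run the indexed circuits for the $B'_{k'}$. Apply a unitary dilation of $M$ to the index register. Run the indexed circuits for the $B_k$ on fresh workspace, and undo the preparation of $u$. The resulting amplitude is the stated sum.

*Rule 3.* We use [MW24, Corollary 5 and Theorem 6], which state the following. Let $\mathcal P$ be a Laurent polynomial with exponents in $[-q,q]$ and $|\mathcal P|\le1$ on the unit circle. Then one fixed circuit, with $2q$ controlled applications of $W$ or $W^\dagger$, has top-left block $\mathcal P(W)$ for every unitary $W$.

Given a circuit $V$, put $\psi=|+\rangle|0\rangle$ and

$$X=|0\rangle\langle1|\otimes V+|1\rangle\langle0|\otimes V^\dagger .$$

This is a reflection with the same query cost as $V$, and $\langle\psi,X\psi\rangle=\operatorname{Re}\langle0|V|0\rangle=:\cos\varphi$. The product of reflections $W=(2|\psi\rangle\langle\psi|-I)X$ satisfies $\langle\psi,W^j\psi\rangle=\cos j\varphi$ for all $j\in\mathbb Z$. For $\mathcal P(z)=P((z+z^{-1})/2)$, we obtain $\langle\psi,\mathcal P(W)\psi\rangle=P(\cos\varphi)$.

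*Rule 4.* Apply $U$ to $|w\rangle|0\rangle$. Controlled on the sample $y$, run $V_{(w,y)}$ on fresh workspace. Then apply $U^\dagger$. The amplitude is $\sum_y\pi(y\mid w)B(U,(w,y))$. The number of queries is at most $2(D-d)T+2\le2(D-d+1)T$. ∎

Suppose the last step is a separate oracle and only its calls are charged. Then define $\mathcal A_d(T)$ with $2T$ charged calls for $d\le D$, and with no calls for $d=D+1$. All four rules remain valid, which removes the factor $D+1$ from the upper bounds. The lower bound in Theorem 1.4 already charges only the last step.

### A.2 Proof of Lemma 2.4

We split $f$ dyadically by size, as in [Mon15]. By scaling and by treating positive and negative parts separately, we may assume $s=1$ and $f\ge0$. The part where $f\le4$ contributes at most $4$ to the norm. For $k\ge3$, put

$$p_k=2^{-k}\,\mathbb E\bigl[f\,\mathbf 1\{2^{k-1}<f\le2^k\}\mid y_{<d}\bigr]\le4^{1-k}.$$

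By rule 4, $1-2p_k\in\mathcal A_d(1)$. Write $1-2p_k=\cos\varphi$ with $\varphi\in[0,\pi]$. Then $p_k=\sin^2(\varphi/2)$ and $\varphi\le2\pi\,2^{-k}$.

Fix a smooth even function $\chi$ that equals one on $[-2\pi,2\pi]$ and vanishes outside $[-4\pi,4\pi]$. Define

$$\Psi(x)=4^k\sin^2(x/2)\,\chi(2^kx)$$

on $[-\pi,\pi]$, and extend it periodically. Then $\Psi(\varphi)=4^kp_k$, $|\Psi|\le C$ and $|\Psi''|\le C4^k$.

Telescoping the Jackson approximants of degrees $2^{k+j}$ writes $\Psi$ as a sum over $j\ge0$ of even trigonometric polynomials. The $j$-th has degree at most $2^{k+j}$ and is bounded by $C4^{-j}$. Each is a polynomial in $\cos x$, so rule 3 gives

$$\|4^kp_k\|_\theta\le C\sum_{j\ge0}4^{-j}2^{\theta(k+j)}\le C2^{\theta k}.$$

Hence $\sum_{k\ge3}\|2^kp_k\|_\theta\le C\sum_{k\ge3}2^{-(1-\theta)k}\le Cm$. ∎

## B Proof of Corollary 1.5

**(a)** Apply Theorem 1.3 with $\bar\kappa_d=0$, $\lambda_d=1$ and $m=n/D$. Then $N_m\le(D+1)(Cm)^D$, $N_m^{1/m}\le C^D$ and $\varepsilon^{-1/m}=2^D$. This gives the upper bound.

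If $n<40D$, the lower bound follows from $Q\ge1/(128\varepsilon)$. Otherwise choose an even $m\in[n/(40D),\,n/(20D)]$. Apply Proposition 3.4 at every date with $\kappa=0$ and $\beta=1$. The final gap is at least $2^{-n/2}$, so Lemma 3.3 gives $Q\ge(m/64)^D/(128\varepsilon)$.

**(b)** Put $m_*=\sqrt{n/\Lambda}\ge1$, and note that $\lambda_dm_*\le1$. Taking $m=m_*$ gives $H_C\le2^{C'\sqrt{\Lambda n}}$. In the definition of $H_c$, the first factor is at least $2^{c\sqrt{\Lambda n}}$ when $m\le m_*$. When $m\ge m_*$, the product is at least

$$(1+c\Lambda m_*/D)^D\ge2^{c\sqrt{\Lambda n}}.$$

Now apply Theorem 1.4.

**(c)** For $L\le\frac12$, all $|\gamma_d|$ are at most $2$. If $D>\lceil n\rceil+1$, cut the recursion at that date by setting its continuation value to zero. This changes $\gamma_0$ by at most $\varepsilon/2$. In Theorem 1.3, take $m=1/(2CL)$, which is at least one for small $L$. Then $N_m\le2$, and the upper bound follows.

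For the lower bound, take $\kappa=0$, $\beta=L$ and $m=2\lceil64/L\rceil\le130/L$ in Proposition 3.4. Each layer at least doubles $\delta/t$. Use $k=\lfloor n/(20m)\rfloor$ layers at dates $0,\dots,k-1$. Let $g_k$ equal the hidden bit, so that later dates are irrelevant. Lemma 3.3 gives $Q\ge2^k/(128\varepsilon)$.

**(d)** Kato [Kat73] proved that no constant $C$ satisfies $\||A|-|B|\|\le C\|A-B\|$ for all bounded self-adjoint operators; see also [AP11]. The same failure holds for finite matrices. Indeed, finite-dimensional compressions converge strongly and do not increase $\|A-B\|$.

Let $G(u)=\max\{u,\frac12\}$. By scaling and shifting such matrices, we can fix $A_0,A_1$ with spectra in $[\frac14,\frac34]$ and

$$\|G(A_1)-G(A_0)\|\ge8\|A_1-A_0\|>0 .$$

Exchanging them if necessary, choose $\phi$ so that $\Gamma$ in Lemma 3.2 equals the left side. This $\Gamma$ is an absolute constant.

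The resulting link is $z\mapsto\max\{z,\,v+\delta/2\}$, an optimal stopping step with reward in $[0,1]$. It at least doubles $\delta/t$, and it multiplies $\delta$ by at least $\Gamma/2$. Apply it $k=\min\{D,\lfloor cn\rfloor\}$ times, with $c$ small enough that the final gap is at least $2^{-n/2}$. Give the remaining dates reward zero and $R=1$. Lemma 3.3 yields $Q\ge2^k/(128\varepsilon)$.

This rules out cost $\varepsilon^{-1-o(1)}$ unless $D=o(n)$. Conversely, if $D=o(n)$, then $D\log(Cn/D)=o(n)$, and part (a) gives that cost. ∎

## References

[AP11] A. B. Aleksandrov, V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 2011. arXiv:1104.3553.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

[BHSW25] J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094.

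[CHJ22] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[GAW19] A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.

[Gil08] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[HBB+09] B. L. Higgins et al. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.*, 2009.

[HJK+20] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A*, 2020.

[HLS07] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.

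[Kat73] T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. *Proc. Japan Acad.*, 1973.

[KO23] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[LC19] G. H. Low, I. L. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 2019.

[Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.

[MRCR23] L. Mouton, F. Reiter, Y. Chen, P. Rebentrost. Deep learning-based quantum algorithms for solving nonlinear partial differential equations. arXiv:2305.02019.

[MW24] D. Motlagh, N. Wiebe. Generalized quantum signal processing. *PRX Quantum*, 2024. arXiv:2308.01501.

[NW99] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

[RIW+26] M. Raat, M. Incerti-Medici, J. R. Wootton, E. van Nieuwenburg, D. Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511.

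[SW23] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[SWB26] Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

[Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
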